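\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
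\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wn}[1]{|\!|\!|#1|\!|\!|}

\title[Master equation for MFGC with H\"older data]{The master equation for Lasry--Lions monotone mean field games of controls with H\"older state dependence and general growth in the control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the master equation of a Lasry--Lions monotone mean field game of controls has a unique classical solution, on any time horizon, when the running cost is only H\"older continuous in the state variables and the terminal cost is only Lipschitz continuous in them. The idiosyncratic noise is non-degenerate, the common noise has constant intensity, and the state dependence obeys a growth condition of Lipschitz type at large distances. The optimal control and the costs are differentiated only in the momentum, in the controls and, in the linear sense, in the measure: twice in general, and once if there is no common noise. Under a coercivity condition the bounds on these derivatives may be local in the controls. This admits superquadratic and degenerate convex Hamiltonians, as well as nonlinear price impact. The result contains the Lasry--Lions part of the main theorem of Jackson and M\'esz\'aros, which requires $C^5$ data and a uniformly convex Lagrangian with bounded Hessian. Displacement monotone games are not considered.
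\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection*{The master equation for MFGC}

In a mean field game of controls (MFGC), a representative agent chooses a control $a_t$ in a set $A\subset\R^d$ so as to minimize
\[
\E\Big[\int_{t_0}^T L(X_t,a_t,\mu_t)\,dt+G(X_T,m_T)\Big],\qquad dX_t=a_t\,dt+\sqrt2\,dW_t+\sqrt{2\sigma_0}\,dW^0_t .
\]
Here $\sigma_0\ge0$, $\mu_t$ is the joint law of the states and controls of the population given the common noise $W^0$, and $m_t$ is its first marginal. Let
\[
H(x,p,\mu):=\sup_{a\in A}\{-a\cdot p-L(x,a,\mu)\}.
\]
In equilibrium, the law $\nu$ of state and momentum determines the law $\mu=\Phi(\nu)$ of state and control through the fixed point equation
\begin{equation}\label{FP}
\mu=\big((x,p)\mapsto(x,-D_pH(x,p,\mu))\big)_\#\nu .
\end{equation}
The value $U(t,x,m)$ of the game should solve the master equation
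\begin{equation}\label{ME}\tag{ME}
\begin{cases}
\displaystyle-\partial_tU-\Delta_{\rm id}U-\sigma_0\Delta_{\rm com}U+H(x,D_xU,\mu)\\[2pt]
\displaystyle\qquad+\int D_pH\big(y,D_xU(t,y,m),\mu\big)\cdot D_mU(t,x,m,y)\,m(dy)=0,\\[6pt]
\mu=\Phi\big((\Id,D_xU(t,\cdot,m))_\#m\big),\qquad U(T,x,m)=G(x,m),
\end{cases}
\end{equation}
on $[0,T)\times\R^d\times\cP_2(\R^d)$, where
\[
\Delta_{\rm id}U=\Delta_xU+\int\tr D_{ym}U\,dm,\qquad
\Delta_{\rm com}U=\Delta_{\rm id}U+2\int\tr D_{xm}U\,dm+\iint\tr D_{mm}U\,dm\,dm .
\]

Jackson and M\'esz\'aros \cite{JM} solved \eqref{ME} classically without any hypothesis on $\Phi$, both for displacement semi-monotone and for Lasry--Lions monotone data. They assume that $L$, $H$ and $G$ are $C^5$ with bounded derivatives of orders $2$ to $5$, that $L$ is uniformly convex in $a$, and that $D_\mu L$ is bounded. This rules out costs with a kink in the state, control costs of non-quadratic growth, and even the linear price impact $a\cdot\int b\,\mu(dy,db)$. We show that all three can be allowed in the Lasry--Lions case.

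\subsection*{Related literature}

\textit{Standard mean field games.} Global classical solutions under the monotonicity condition of \cite{LL} were constructed for smooth data in \cite{CDLL,CCD,CD}. For displacement monotone data see \cite{GMMZ}. For non-smooth data, Mou and Zhang \cite{MZweak} construct weak solutions. Mou, Zhang and Zhou \cite{MZZ} obtain classical solutions of very general master equations with $C^2$ coefficients, in short time. The closest precedent for our regularity hypotheses concerns a linear equation: Chaudru de Raynal and Frikha \cite{CF} solve the Kolmogorov equation of a non-degenerate McKean--Vlasov diffusion whose coefficients and their linear derivatives are H\"older continuous.

\smallskip\noindent
\textit{Mean field games of controls.} Monotone MFGC systems without common noise were studied in \cite{CL} and, for Hamiltonians of power growth, by Kobeissi \cite{Kob}. The results of \cite{MZprop,LLMS} on the master equation assume that $H(x,p,\Phi(\nu))$ is smooth. After \cite{JM}, Li, Liao, Liu and Mou \cite{LLLM} proved that this function inherits Lions differentiability from the data, and deduced a classical well-posedness theorem from \cite{LLMS}. Their Lagrangians are uniformly convex and at least $C^2$ in all variables, with $D_aL$ globally Lipschitz. Li, Liu, Mou and Wu \cite{LLMW} construct weak solutions when $D_xG$, $D_xL$ and $D_aL$ are Lipschitz. These results on the master equation all differentiate the data in the state. They also cover situations that we do not, such as displacement monotone data or, for weak solutions, data that are merely Lipschitz in the measure.

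\subsection*{Main result and the ideas of the proof}

The precise statement is Theorem \ref{thm.main}.

\begin{theorem}[Informal version]
Let $L$ and $G$ be Lasry--Lions monotone and satisfy the growth conditions of Assumption \ref{as.growth}. Suppose, as detailed in Assumption \ref{as.reg}, that:
\begin{enumerate}
\item the running data are H\"older continuous in the state variables, with any positive exponent, and $G$ is Lipschitz in $x$;
\item the optimal control, the optimal running cost and $G$ have two derivatives in the momentum, in the controls and, in the linear sense, in the measure (one derivative if $\sigma_0=0$), and $L$ satisfies a mixed Lipschitz bound in the controls.
\end{enumerate}
Then \eqref{ME} has a unique classical solution with bounded gradient $D_xU$, for every $T>0$. If $G$ is $C^5$ with bounded derivatives, then the second derivatives of $U$ are bounded up to time $T$.
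\end{theorem}

The method of \cite{JM} differentiates the Nash system three times in the states, which is not possible here. We perturb the population by moving mass, not particles, and obtain all derivatives in the state variables from the noise.

\smallskip\noindent
\textit{Step 1: the fixed point.} We solve \eqref{FP} for $\nu=(\Id,p)_\#m$, where $p$ is any bounded Borel function. The resulting control is a differentiable function of $(m,p)$, for the supremum norm on $p$ and a norm of total variation type on $m$. As in \cite{JM,LLLM}, monotonicity gives an $L^2$ bound which the equation upgrades to a uniform bound. The comparison with the zero control used for coercivity comes from \cite{Kob}.

\smallskip\noindent
\textit{Step 2: global solvability.} As in \cite{CDLL}, we translate by the common noise. Local solutions are then patched together, as in \cite{CCD,CD}. This requires two a priori bounds. The bound on $D_xU$ comes from the reflection coupling of \cite{LR}, which was used for control problems in \cite{Con}, or alternatively from the energy estimate of \cite{Kob}. The Lipschitz bound in $m$ comes from the duality argument of \cite{LL}, which we close without any bound on $D_{xx}U$.

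\smallskip\noindent
\textit{Step 3: intrinsic derivatives.} Following \cite{CDLL}, we estimate the linearized system in dual H\"older norms. As in \cite{CF}, the missing derivatives are supplied by the transition kernel, at the price of a singularity at the initial time. In an MFGC this singularity passes into the control instantaneously, through \eqref{FP}. We therefore invert the linearized system in norms weighted in time. An asymmetric bound on the second derivative of the fixed point keeps every singularity integrable.

\smallskip\noindent
\textit{Step 4: the equation.} Continuity of the derivatives follows from uniform convergence of difference quotients. Dynamic programming then yields \eqref{ME}.

\subsection*{Plan of the paper}
Section \ref{sec.2} contains the assumptions, the theorem and examples. Sections \ref{sec.3} to \ref{sec.6} carry out the four steps. Three technical lemmas are proved in Appendix \ref{app}.

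\section{Notation, assumptions and main result}\label{sec.2}

\subsection{Notation}

We write $\cP_2=\cP_2(\R^d)$, $M_j(m)=\int|x|^j\,dm$ and $\ip\rho\varphi=\int\varphi\,d\rho$. The Wasserstein distances are $\bd_1$ and $\bd_2$. Continuity on $\cP_2$ refers to $\bd_2$ unless stated otherwise. The translate of $m$ by $z$ is $\tau_zm$. Linear derivatives $\delta/\delta m$ and intrinsic derivatives $D_m=D_y\,\delta/\delta m$ are as in \cite{CDLL} and \cite[Vol.~I, Chapter 5]{CD}. The space of bounded Borel functions on $\R^d$, with the supremum norm, is $\bB$, and $\bB_R$ is its closed ball of radius $R$.

Fix $\alpha\in(0,1)$ and put $\beta=\alpha/4$. For $\kappa\in\{0,\alpha,1\}$ and $\gamma\ge1$ set
\[
[\varphi]_\kappa=\sup_{x\ne y}\frac{|\varphi(x)-\varphi(y)|}{|x-y|^\kappa+|x-y|},\qquad |\varphi|_\gamma=\|D\varphi\|_{C^{\gamma-1}},
\]
with $|\varphi|_1$ the Lipschitz constant. Note that $[\varphi]_0\le2\|\varphi\|_\infty$ and $[\varphi]_0\le2[\varphi]_\alpha$. For a signed measure $\rho$ with zero mass and finite second moment, set
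\[
\|\rho\|_\kappa=\sup\{\ip\rho\varphi:[\varphi]_\kappa\le1\},\qquad
\|\rho\|_{-\gamma}=\sup\{\ip\rho\varphi:|\varphi|_\gamma\le1\}.
\]
Then $\|m-m'\|_0$ is comparable to $\|m-m'\|_{TV}+\bd_1(m,m')$, while $\|m-m'\|_{-\gamma}\le\bd_1(m,m')$. Let $\cM$ be the completion of this space of measures for $\|\cdot\|_0$. Its elements act on Borel functions with $[\varphi]_0<\infty$.

Let $k=1$ if $\sigma_0=0$, and $k=2$ otherwise. \emph{When $k=1$, all statements about second Fr\'echet derivatives and about $D_{mm}U$ are to be ignored.} Consider a map defined on a convex subset of a normed affine space, with values in a complete one. We call it \emph{regular} if its Fr\'echet derivatives $\dd,\dots,\dd^k$ relative to that set exist, are bounded and are uniformly continuous. In this definition $\cP_2$ always carries the distance $\|m-m'\|_0$, so that derivatives act on $\cM$.

Compositions of regular maps are regular. We also use implicit differentiation in the following form, which is immediate from Taylor's formula. Suppose that $F$ is regular, $z(\cdot)$ is Lipschitz, $F(c,z(c))=0$, and $\dd_zF(c,z(c))$ has a uniformly bounded inverse. Then $z$ is regular and $\dd z=-(\dd_zF)^{-1}\dd_cF$.

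\subsection{Monotonicity, regularity and growth assumptions}

The set $A$ is closed and convex, and contains $0$. We treat two cases at once:
\[
K_R=\R^d\quad\text{(the \emph{global case})},\qquad K_R=\{b\in\R^d:|b|\le R\}\quad\text{(the \emph{local case})}.
\]
Let $\cQ_R$ be the set of $\mu\in\cP_2(\R^d\times\R^d)$ concentrated on $\R^d\times K_R$, and let $\cQ=\bigcup_R\cQ_R$.

Throughout, $L:\R^d\times A\times\cQ\to\R$ is Borel and continuous in $a$, and $|L|\le C_R(1+|x|^2+|a|^2+M_2(\mu))$ for $a\in A\cap K_R$ and $\mu\in\cQ_R$. The Hamiltonian is finite and differentiable in $p$. The supremum defining $H$ is then attained at exactly one point. The optimal control and the optimal running cost are
\[
v(x,p,\mu):=-D_pH(x,p,\mu)\in A,\qquad \ell(x,p,\mu):=L(x,v(x,p,\mu),\mu)=-p\cdot v-H .
\]

For a function $\varphi(y,b)$ of a state and a control, let
\[
\nabla\varphi(y,y',b)=\Big(\frac{\varphi(y,b)-\varphi(y',b)}{|y-y'|^\alpha+|y-y'|},\ D_b\varphi(y,b)\Big),\qquad y\ne y' .
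\]
For a function $\Psi$ of $\mu$ we write $\nabla\Psi$ for $\nabla(\delta\Psi/\delta\mu)$. We write $\nabla\nabla\Psi$ for the result of applying $\nabla$ in both slots of $\delta^2\Psi/\delta\mu^2$. Thus $\nabla$ is the intrinsic derivative $D_\mu$ with the derivative in the state replaced by a H\"older quotient.

\begin{assumption}[Regularity]\label{as.reg}
For each $R>0$ there is $C_R$ such that the following hold for $\Psi\in\{v,\ell\}$, $x\in\R^d$, $|p|\le R$ and $\mu\in\cQ_R$.
\begin{enumerate}
\item[(a)] $[\Psi(\cdot,p,\mu)]_\alpha\le C_R$.
\item[(b)] $D_p\Psi$ and $\nabla\Psi$ exist. If $\sigma_0>0$, so do $D_{pp}\Psi$, $D_p\nabla\Psi$, $\nabla\nabla\Psi$ and $D_{bb}\,\delta\Psi/\delta\mu$. For control variables in $K_R$, these functions are bounded by $C_R$. They are uniformly continuous in $p$, in the control variables and in $\mu$ (for $\bd_1$), uniformly in the state variables.
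\item[(c)] If $a,a'\in A\cap K_R$, and if $\mu=\mathrm{Law}(X,b)$ and $\mu'=\mathrm{Law}(X,b')$ belong to $\cQ_R$, then
\[
|L(x,a,\mu)-L(x,a',\mu)-L(x,a,\mu')+L(x,a',\mu')|\le C_R|a-a'|\,\E|b-b'| .
\]
\end{enumerate}
Moreover, $G$ is continuous, $\sup_m|G(\cdot,m)|_1<\infty$, and $m\mapsto G(\cdot,m)-G(\cdot,\delta_0)$ is regular from $\cP_2$ to $W^{1,\infty}(\R^d)$.
\end{assumption}

\begin{assumption}[Growth]\label{as.growth}
In the global case, $D_{pp}H$ is bounded and
\begin{equation}\label{osc}
|H(x,p,\mu)-H(x',p,\mu)|\le C(1+|p|)(1+|x-x'|)\qquad\text{for all }x,x',p,\mu .
\end{equation}
In the local case, there is a continuous $\Theta:\R^d\to[0,\infty)$, with $\Theta(a)/|a|\to\infty$ as $|a|\to\infty$, such that, with $\Gamma(\mu)=1+\int\Theta(b)\,\mu(dy,db)$,
\begin{equation}\label{coer}
\begin{gathered}
L(x,a,m\otimes\delta_0)-L(x,0,m\otimes\delta_0)\ge\Theta(a)-C,\\
\sup\{|v(x,p,\mu)|:x\in\R^d,\ |p|\le R,\ \Gamma(\mu)\le R\}<\infty\quad\text{for each }R.
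\end{gathered}
\end{equation}
In addition, in the local case, either \eqref{osc} holds, or $G$ is bounded and
\begin{equation}\label{power}
\begin{gathered}
L(x,a,\mu)\ge\Theta(a)-C\Gamma(\mu),\qquad L(x,0,\mu)\le C\Gamma(\mu),\\
|L(x,a,\mu)-L(x',a,\mu)|\le C|x-x'|\big(\Theta(a)+\Gamma(\mu)\big).
\end{gathered}
\end{equation}
\end{assumption}

Condition \eqref{power} is modeled on the hypotheses of \cite{Kob}.

\begin{assumption}[Lasry--Lions monotonicity]\label{as.mon}
For $\mu,\mu'\in\cQ$ concentrated on $\R^d\times A$, and for $m,m'\in\cP_2$,
\[
\ip{\mu-\mu'}{L(\cdot,\cdot,\mu)-L(\cdot,\cdot,\mu')}\ge0,\qquad\ip{m-m'}{G(\cdot,m)-G(\cdot,m')}\ge0 .
\]
\end{assumption}

\subsection{Main result}

\begin{definition}\label{def.cl}
A \emph{classical solution} is a continuous function $U$ on $[0,T]\times\R^d\times\cP_2$, with $|U|\le C(1+|x|^2+M_2(m))$, which satisfies \eqref{ME} pointwise and has the following properties.
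\begin{itemize}
\item The derivatives $\partial_tU$, $D_xU$, $D_mU$, $D_{xx}U$, $D_{xm}U$, $D_{ym}U$ and $D_{mm}U$ are jointly continuous for $t<T$.
\item $D_xU$ is bounded.
\item For each $\eps>0$, the four second derivatives and $D_mU/(1+|x|+|y|+M_1(m))$ are bounded for $t\le T-\eps$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm.main}
Let Assumptions \ref{as.reg}, \ref{as.growth} and \ref{as.mon} hold, and let $T>0$.
\begin{enumerate}
\item For $m\in\cP_2$ and $p\in\bB$, equation \eqref{FP} with $\nu=(\Id,p)_\#m$ has a unique solution $\Phi(\nu)\in\cQ$, and \eqref{ME} has a unique classical solution $U$.
\item If moreover $G$ is $C^5$ with bounded derivatives of orders $1$ to $5$, then the derivatives in Definition \ref{def.cl} are continuous up to $t=T$, and all of them except possibly $\partial_tU$ are bounded.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with \cite{JM}]
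The hypotheses of \cite[Theorem 2.10]{JM} imply ours in the global case, with $A=\R^d$, and they include the hypothesis of part (2). Indeed, uniform convexity of $L$ bounds $D_{pp}H$, and the bound $|D_xH|\le C(1+|p|)$ gives \eqref{osc}. The latter bound, together with the bounds on $D_\mu H=-D_\mu L$, $D_xG$, $D_mG$ and the higher derivatives, gives Assumption \ref{as.reg}. Solutions in the sense of \cite{JM} satisfy Definition \ref{def.cl}, since their gradient is bounded by \cite[Proposition 6.3]{JM}. Hence Theorem \ref{thm.main} contains \cite[Theorem 2.10]{JM}. (If $\sigma_0=0$ and the second order hypotheses hold, the proof can be run with $k=2$, and then also yields $D_{mm}U$.)
\end{remark}

\begin{remark}[Examples]
The following data satisfy the assumptions in the local case. In each of them $P:\R^d\to\R^d$ is a monotone map of class $C^k$, and one may take $G(x,m)=\int e^{-|x-y|}m(dy)$.
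\begin{enumerate}
\item Let
\[
L(x,a,\mu)=L_0(a)+a\cdot P\Big(\int b\,d\mu\Big)+f(x)+\int e^{-|x-y|^\alpha}d\mu,\qquad[f]_\alpha<\infty,
\]
where $L_0$ is continuous on $A$ and its conjugate $L_0^*$ is finite and $C^{k+1}$. Both exponential kernels are positive definite, so the data are monotone. Up to terms independent of $p$, we have $H=L_0^*(-p-P)$, and \eqref{osc} holds. No growth condition is imposed on $P$ or on $L_0^*$. One may take $L_0^*(q)=|q|^r$ with $r>3$, or with $r\ge2$ if $\sigma_0=0$. For $d=1$ and $A=[0,\infty)$ one may take $L_0^*(q)=e^q$.
\item Let $L=\frac12|a|^2+\phi(x)a\cdot P(\int\phi(y)b\,d\mu)$, with $P$ bounded and $\phi$ bounded and $\alpha$-H\"older. Again \eqref{osc} holds.
\item Let $L=\psi(x)(1+|a|^2)^{q/2}+\phi(x)a\cdot P(\int\phi(y)b\,d\mu)$ with $q>1$. Suppose that $\phi,\psi$ are bounded and Lipschitz, $\inf\psi>0$, and $|P(z)|\le C(1+|z|^{q-1})$. Then \eqref{power} holds, with $\Theta$ a small multiple of $|a|^q$.
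\end{enumerate}
\end{remark}

\begin{remark}[H\"older continuity cannot be replaced by continuity]
Take $A=\{0\}$, $G=0$ and $L=f(x)$. By It\^o's formula, a classical solution must equal $\int_0^{T-t}e^{(1+\sigma_0)s\Delta}f\,ds$. For $d\ge2$ this is not $C^2$ in $x$ if $f$ is a compactly supported continuous function whose Newtonian potential is not $C^2$; see \cite[Problem 4.9]{GT}.
\end{remark}

From now on the three assumptions are in force.

\section{Analysis of the fixed point equation}\label{sec.3}

For a direction $\xi=(n,\pi)\in\cM\times\bB$ we put $|\xi|_{(\kappa)}=\|n\|_\kappa+\|\pi\|_\infty$. If $\xi$ has a third component $h\in\bB$, we add $\|h\|_\infty$. We say that a map $\Xi$ satisfies the \emph{refined bounds} at a point if, at that point,
\begin{equation}\label{refined}
\|\dd\Xi(\xi)\|_\infty\le C_R|\xi|_{(\alpha)},\qquad
\|\dd^2\Xi(\xi,\tilde\xi)\|_\infty\le C_R\big(|\xi|_{(\alpha)}|\tilde\xi|_{(0)}+|\xi|_{(0)}|\tilde\xi|_{(\alpha)}\big).
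\end{equation}

\begin{proposition}\label{prop.static}
Let $m\in\cP_2$, $p\in\bB_R$ and $\nu=(\Id,p)_\#m$. Then \eqref{FP} has a unique solution $\Phi(\nu)\in\cQ$. Set
\[
\cA(m,p)=v(\cdot,p(\cdot),\Phi(\nu)),\qquad\cC(m,p)=\ell(\cdot,p(\cdot),\Phi(\nu)),
\]
and let $\Xi$ denote either of these maps.
\begin{enumerate}
\item[(i)] $\cA(m,p)$ takes values in $K_{C_R}$, $[\Xi(m,p)]_0\le C_R$, and $|\Xi(m,p)(x)|\le C_R(1+|x|+M_1(m))$.
\item[(ii)] $\Xi$ is regular on $\cP_2\times\bB_R$, for the supremum norm. If $[p]_\alpha\le R$, then $[\Xi(m,p)]_\alpha\le C_R$ and \eqref{refined} holds at $(m,p)$.
\item[(iii)] If primes denote evaluation at $(m',p')\in\cP_2\times\bB_R$, then
\[
\ip m{\cC-\cC'+(\cA-\cA')\cdot p'}+\ip{m'}{\cC'-\cC+(\cA'-\cA)\cdot p}\ge C_R^{-1}\ip m{|\cA-\cA'|^2}.
\]
\item[(iv)] $\Phi$ is continuous for $\bd_1$ on the set of such measures $\nu$, for each fixed $R$.
\end{enumerate}
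\end{proposition}

The proof uses two lemmas. The first replaces uniform convexity of $L$.

\begin{lemma}\label{lem.gap}
For $|p|\le R$, $\mu\in\cQ_R$ and $a\in A\cap K_R$,
\[
L(x,a,\mu)+a\cdot p+H(x,p,\mu)\ge C_R^{-1}|a-v(x,p,\mu)|^2 .
\]
\end{lemma}

\begin{proof}
Let $q=p-\vartheta(a-v)$ with $\vartheta>0$ small. In the local case $|a-v|\le C_R$ by \eqref{coer}, so we may arrange that $|q|\le R+1$. In both cases $D_{pp}H\le C$ on the segment $[p,q]$. Since $L(x,a,\mu)\ge-a\cdot q-H(x,q,\mu)$, Taylor's formula bounds the left side from below by $(\vartheta-C\vartheta^2/2)|a-v|^2$.
\end{proof}

The second lemma is proved in Appendix \ref{app}. Let $\mathcal V=v(\cdot,0,\delta_0)+\bB$, which equals $\bB$ in the local case. Let $\mathcal V_R$ be the set of $K_R$-valued $a\in\mathcal V$ with $[a]_0\le R$.

\begin{lemma}\label{lem.nem}
For $\Psi\in\{v,\ell\}$, the map $\cN_\Psi(m,p,a)=\Psi(\cdot,p(\cdot),(\Id,a)_\#m)$ is regular from $\cP_2\times\bB_R\times\mathcal V_R$ to $\Psi(\cdot,0,\delta_0)+\bB$. It satisfies \eqref{refined} wherever $[a]_\alpha\le R$.
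\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop.static}]
For $\lambda\in[0,1]$ and $a\in\mathcal V$ define
\[
\mu_\lambda[a]=\lambda(\Id,a)_\#m+(1-\lambda)\,m\otimes\delta_0,\qquad F_\lambda(a)=a-v(\cdot,p,\mu_\lambda[a])\in\bB .
\]
Solutions of \eqref{FP} in $\cQ$ correspond to zeros of $F_1$. The computation proving Lemma \ref{lem.nem} shows that $F$ is $C^1$ in $(\lambda,a)$, and that $\|\partial_\lambda F_\lambda(a)\|_\infty\le C\ip m{|a|}$ when $a$ takes values in a fixed $K_{R'}$.

\smallskip\noindent\textbf{Step 1: a bound on the zeros.}
We claim that every zero $a$ of $F_\lambda$ takes values in $K_{C_R}$. Only the local case needs proof. Apply Assumption \ref{as.mon} to $\mu=\mu_\lambda[a]$ and $\mu^0=m\otimes\delta_0$, and divide by $\lambda$; if $\lambda=0$, the two measures coincide. Using also the optimality of $a(x)$, we get
\[
\ip m{L(\cdot,a,\mu^0)-L(\cdot,0,\mu^0)}\le\ip m{L(\cdot,a,\mu)-L(\cdot,0,\mu)}\le R\ip m{|a|}.
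\]
The first part of \eqref{coer} now gives $\Gamma(\mu)\le C_R$, and the second gives the claim. In both cases it follows that $[a]_0\le C_R$.

\smallskip\noindent\textbf{Step 2: stability.}
Let $F_\lambda(a)=0$, and let $a'\in\mathcal V$ take values in $K_{C_R+1}$. We show that
\begin{equation}\label{stat.stab}
\|a-a'\|_\infty\le C\|F_\lambda(a')\|_\infty,
\end{equation}
with $C$ depending only on $R$ and the data. Put $e=\|F_\lambda(a')\|_\infty$ and $a''=v(\cdot,p,\mu_\lambda[a'])$, so that $\|a'-a''\|_\infty=e$. Let $\mu,\mu',\mu''$ be the images of $a,a',a''$ under $\mu_\lambda[\cdot]$. Then
\begin{align*}
C^{-1}\ip m{|a-a''|^2}&\le\ip m{L(\cdot,a'',\mu)-L(\cdot,a,\mu)+L(\cdot,a,\mu')-L(\cdot,a'',\mu')}\\
&\le\ip m{L(\cdot,a'',\mu'')-L(\cdot,a,\mu'')+L(\cdot,a,\mu')-L(\cdot,a'',\mu')}\le Ce\,\ip m{|a-a''|}.
\end{align*}
The first inequality is Lemma \ref{lem.gap}, applied at $\mu$ and at $\mu'$. The second is monotonicity for the pair $\mu,\mu''$. The third is Assumption \ref{as.reg}(c). Hence $\ip m{|a-a'|}\le Ce$. Since $D_b\,\delta v/\delta\mu$ is bounded, $\|a-a''\|_\infty\le C\ip m{|a-a'|}$, and \eqref{stat.stab} follows.

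\smallskip\noindent\textbf{Step 3: continuation.}
By \eqref{stat.stab}, $F_\lambda$ has at most one zero $a_\lambda$, and $\|h\|_\infty\le C\|\dd F_\lambda(a_\lambda)h\|_\infty$ for all $h\in\bB$. Let $I$ be the set of $\lambda$ for which $a_\lambda$ exists and $\dd F_\lambda(a_\lambda)$ is invertible. It contains $0$, and it is open by the implicit function theorem. For $\lambda,\lambda'\in I$, \eqref{stat.stab} gives
\[
\|a_\lambda-a_{\lambda'}\|_\infty\le C|\lambda-\lambda'|\ip m{|a_{\lambda'}|}.
\]
Taking first $\lambda'=0$, we see that $\lambda\mapsto a_\lambda$ is Lipschitz on $I$. A norm limit of invertible operators with uniformly bounded inverses is invertible. So $I$ is closed, and $I=[0,1]$.

\smallskip\noindent\textbf{Step 4: properties (i)--(iv).}
By \eqref{stat.stab} and Lemma \ref{lem.nem}, $\cA$ is Lipschitz in $(m,p)$. Implicit differentiation of $\cA=\cN_v(m,p,\cA)$ shows that it is regular. With $S=(\Id-\dd_a\cN_v)^{-1}$, which is bounded on $\bB$, its derivatives are
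\[
h=S\,\dd\cN_v(n,\pi,0)\qquad\text{and}\qquad S\,\dd^2\cN_v\big((n,\pi,h),(\tilde n,\tilde\pi,\tilde h)\big).
\]
Also $\cC=\cN_\ell(m,p,\cA)$. The seminorm bounds in (i) and (ii) follow from Assumption \ref{as.reg}(a),(b). The refined bounds then pass from $\cN_v$ and $\cN_\ell$ to $\cA$ and $\cC$ through these formulas. The growth bound follows from Lipschitz continuity, since $\|m-\delta_0\|_0\le1+M_1(m)$.

For (iii), let $\mu,\mu'$ be the two fixed points. By Lemma \ref{lem.gap},
\[
\cC-\cC'+(\cA-\cA')\cdot p'=L(\cdot,\cA,\mu)+\cA\cdot p'+H(\cdot,p',\mu')\ge C_R^{-1}|\cA-\cA'|^2+L(\cdot,\cA,\mu)-L(\cdot,\cA,\mu').
\]
Integrate against $m$, add the symmetric inequality, and use Assumption \ref{as.mon}.

For (iv), let $\nu_j\to\nu$ in $\bd_1$. By (i), the measures $\Phi(\nu_j)$ are carried by a fixed set $\{(y,b):b\in K_C,\ |b|\le C(1+|y|)\}$, and their first marginals converge in $\bd_1$. They are therefore relatively compact for $\bd_1$, with limit points in $\cQ_C$. Assumption \ref{as.reg}(b) gives
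\[
|\Psi(x,p,\mu)-\Psi(x,p,\mu')|\le C\big(\bd_1(\mu,\mu')^\alpha+\bd_1(\mu,\mu')\big).
\]
Thus every limit point solves \eqref{FP}, and equals $\Phi(\nu)$.
\end{proof}

\section{Global solvability of the MFGC system}\label{sec.4}

\subsection{Preliminaries}

Fix $0\le t<t_1\le T$. A \emph{drift} is a Borel map $a:[t,t_1)\times\R^d\to\R^d$ with $\sup_s([a_s]_0+|a_s(0)|)<\infty$. The following linear estimates are proved in Appendix \ref{app}. Their constants do not depend on $a_s(0)$.

\begin{lemma}\label{lem.Q}
Let $a$ be a drift with $[a_s]_0\le R$. The equation $dX=a_s(X)\,ds+\sqrt2\,dW$ is weakly well posed. For $\kappa\in\{0,\alpha,1\}$ and $\gamma\in\{1,1+\beta,1+\alpha\}$, its transition operators $Q=Q^a_{s,r}$, $s<r$, satisfy
\begin{equation}\label{smooth}
[Q\varphi]_0\le C_R[\varphi]_0,\qquad|Q\varphi|_\gamma\le C_R(r-s)^{-\frac{\gamma-\kappa}2}[\varphi]_\kappa,\qquad|Q\varphi|_\gamma\le C_R|\varphi|_\gamma .
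\end{equation}
If $[a_s]_\alpha\le R$ for all $s$, the same holds for $\gamma=2+\beta$. Moreover, let $dX=c_q\,dq+\sqrt2\,dW$, with $c$ progressively measurable and $\E\sup_q(|X_q|+|c_q|)<\infty$. If $[\varphi]_0<\infty$, then
\begin{equation}\label{ito}
\E\varphi(X_r)=\E\,Q^a_{s,r}\varphi(X_s)+\E\int_s^r\big(c_q-a_q(X_q)\big)\cdot DQ^a_{q,r}\varphi(X_q)\,dq .
\end{equation}
\end{lemma}

For bounded $h$ and a flow $(\nu_q)$, define $V^a(h,\nu)$ by
\[
\ip{V^a(h,\nu)_s}\varphi=\int_t^s\ip{\nu_q}{h_q\cdot DQ^a_{q,s}\varphi}\,dq .
\]
Let $|h_q\nu_q|$ stand for $\ip{\nu_q}{|h_q|}$ if $\nu_q$ is a probability measure, and for $\|h_q\|_\infty\|\nu_q\|_0$ if it has zero mass. By \eqref{smooth},
\begin{equation}\label{Vest}
\|V^a(h,\nu)_s\|_0\le C\int_t^s\frac{|h_q\nu_q|}{\sqrt{s-q}}\,dq,\qquad\|V^a(h,\nu)_s\|_{-\gamma}\le C\int_t^s|h_q\nu_q|\,dq .
\end{equation}
By \eqref{ito}, the flow $m'_s=(Q^{a+h}_{t,s})^*m'$ solves
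\begin{equation}\label{pert}
m'_s=(Q^a_{t,s})^*m'+V^a(h,m'_\cdot)_s .
\end{equation}
Iterating \eqref{pert} gives a power series in $h$, linear in $m'$, whose $j$th term is bounded by $(C\|h\|_\infty)^j/\sqrt{j!}$. Hence $(h,m')\mapsto m'_\cdot$ is regular for $h$ in bounded sets, with respect to $\sup_s\|\cdot\|_0$.

We now add the common noise. Let $\omega$ be the canonical Brownian path on $[t,T]$, with $\omega_t=0$. Put $B_s=\sqrt{2\sigma_0}\,\omega_s$ and $B^*_s=\max_{q\le s}|B_q|$. We define $\E_s$, for \emph{every} $\omega$, by integrating over the increments after time $s$.

A \emph{field} is a Borel function $f_s(\omega,x)$ which depends on $\omega$ only through its path up to time $s$. Bounded fields form a Banach space under the supremum norm. A field is \emph{tame} if $[f_s]_0\le C$ and $|f_s(\omega,0)|\le C(1+B_s^*)$. For a tame drift $a$, the operators $Q^a$ are defined for each $\omega$, and the construction in Appendix \ref{app} shows that they depend measurably on parameters. Suprema of Borel functions are universally measurable, which suffices for the integrals below. Gronwall's lemma will be used with the kernel $|s-r|^{-1/2}$.

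Let $a$ and $f$ be tame, and let $g(\omega,x)$ be a tame field at time $t_1$ with $|g|_1$ bounded. Set
\[
\cS^a(g,f)_s=\E_s\Big[Q^a_{s,t_1}g+\int_s^{t_1}Q^a_{s,r}f_r\,dr\Big].
\]

\begin{lemma}\label{lem.S}
The field $u=\cS^a(g,f)$ satisfies
\begin{equation}\label{Sest}
\|Du_s\|_\infty\le C\,\E_s\Big[|g|_1+\int_s^{t_1}\frac{[f_r]_0}{\sqrt{r-s}}\,dr\Big].
\end{equation}
If $X$ is as in \eqref{ito}, in a filtration for which $(W,\omega)$ is a Brownian motion, then
\begin{equation}\label{verif}
\E\,u_t(X_t)=\E\Big[g(X_{t_1})+\int_t^{t_1}\big(f_r+(a_r-c_r)\cdot Du_r\big)(X_r)\,dr\Big].
\end{equation}
If $a-a'$ is a bounded field, then
\begin{equation}\label{change}
u=\cS^{a'}\big(g,\,f+(a-a')\cdot Du\big).
\end{equation}
\end{lemma}

\begin{proof}
Estimate \eqref{Sest} follows from \eqref{smooth}. Conditionally on the whole path $\omega$, $W$ is still a Brownian motion. Apply \eqref{ito} conditionally to $g$ and to each $f_r$, integrate in $r$, and take expectations. In the integrand at time $q$, the variables $X_q$, $c_q$ and $a_q$ are determined by the past, which is independent of the later increments of $\omega$. We may therefore apply $\E_q$ to the gradient terms. This produces $Du_q$ and proves \eqref{verif}. To get \eqref{change}, freeze $\omega$ up to time $s$ and apply \eqref{verif} to the diffusion with drift $a'$ started from $(s,x)$.
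\end{proof}

In the frame moving with $B$, the maps of Section \ref{sec.3} become
\[
\Xi_s(m,p)=\Xi\big(\tau_{B_s}m,\,p(\cdot-B_s)\big)(\cdot+B_s),\qquad\Xi\in\{\cA,\cC\}.
\]
They satisfy Proposition \ref{prop.static} with the same constants, except for an extra term $|B_s|$ in the growth bound. By part (iv) of that proposition, they send fields to fields.

A terminal cost $g(x,m)$ is \emph{$(R_0,\Lambda)$-admissible} if it is Borel, if $m\mapsto g(\cdot,m)-g(\cdot,\delta_0)$ is regular with values in $W^{1,\infty}$, and if
\[
|g(\cdot,m)|_1\le R_0,\qquad|g(\cdot,m)-g(\cdot,m')|_1\le\Lambda\|m-m'\|_0 .
\]
We write $g^B(m)=g(\cdot+B_{t_1},\tau_{B_{t_1}}m)$.

\begin{definition}
A \emph{solution} on $[t,t_1]$, from $m$ and with terminal cost $g$, is a bounded field $p$ together with a tame drift $a$ such that
\begin{equation}\label{system}
m_s=(Q^a_{t,s})^*m,\qquad a_s=\cA_s(m_s,p_s),\qquad u=\cS^a\big(g^B(m_{t_1}),\cC(m_\cdot,p)\big),\qquad p=Du .
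\end{equation}
It is \emph{global} if $t_1=T$ and $g=G$.
\end{definition}

Solutions can be \emph{restarted}. Freezing any $\omega$ up to time $s$ and translating by $B_s$ gives a solution on $[s,t_1]$ from $\hat m_s:=\tau_{B_s}m_s$. The rest of this section proves the following result.

\begin{theorem}\label{thm.global}
For each $t<T$ and $m\in\cP_2$ there is a global solution, and $U(t,\cdot,m):=u_t$ does not depend on its choice. Put $U(T,\cdot,\cdot)=G$. There are $R_0$ and $\Lambda$ such that the functions $U(t,\cdot,\cdot)$ are $(R_0,\Lambda)$-admissible, and regular uniformly in $t\in[0,T]$. Moreover $|U|\le C(1+|x|+M_1(m))$, and every global solution satisfies
\begin{equation}\label{flow}
u_s(\omega,x)=U(s,x+B_s,\hat m_s).
\end{equation}
\end{theorem}

\subsection{Local solutions}

\begin{lemma}\label{lem.fwd}
Let $\mathsf p_s(m')\in\bB_R$ be a field which depends in a Borel way on $m'\in\cP_2$, and is Lipschitz in $m'$ for $\|\cdot\|_0$, uniformly in $(s,\omega)$. For each $m$ there is a unique tame drift with $a_s=\cA_s(m_s,\mathsf p_s(m_s))$, where $m_s=(Q^a_{t,s})^*m$. It is Borel in $m$, and
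\begin{equation}\label{tame}
[a_s]_0\le C_R,\qquad|a_s(0)|+M_1(m_s)\le C_R(1+M_1(m)+B^*_s).
\end{equation}
\end{lemma}

\begin{proof}
Fix $\omega$ and iterate, starting from $\cA_s(m,0)$. All iterates satisfy $[a_s]_0\le C_R$, and they differ by bounded functions. By \eqref{pert}, \eqref{Vest} and Proposition \ref{prop.static}(ii), the images of two drifts $a,a'$ differ at time $s$ by at most $C\int_t^s(s-q)^{-1/2}\|a_q-a'_q\|_\infty\,dq$. This gives convergence and uniqueness. The bounds \eqref{tame} follow from Proposition \ref{prop.static}(i) and Gronwall's lemma.
\end{proof}

\begin{proposition}\label{prop.local}
Given $R_0$ and $\Lambda$, there is $\eps_0>0$ with the following property. If $g$ is $(R_0,\Lambda)$-admissible and $t_1-t\le\eps_0$, then for each $m$ there is a solution $(p,a)$ which is Borel in $m$. The map $m\mapsto(p,a)$ is regular for the supremum norm. The map $m\mapsto u_t$ is regular for the norm of $W^{1,\infty}$, uniformly in $t$.
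\end{proposition}

\begin{proof}
Fix $\bar m$, and let $\bar a$ be the drift of Lemma \ref{lem.fwd} for $\mathsf p=0$ and initial law $\bar m$. Let $\|m-\bar m\|_0\le1$. For fields with $\|p\|_\infty\le R$ and $\|h\|_\infty\le R'$, put $m_s=(Q^{\bar a+h}_{t,s})^*m$ and
\[
\cT(p,h;m)=\Big(D\cS^{\bar a}\big(g^B(m_{t_1}),\,\cC(m_\cdot,p)+h\cdot p\big),\ \cA(m_\cdot,p)-\bar a\Big).
\]
By \eqref{change}, $(p,h)$ is a fixed point if and only if $(p,\bar a+h)$ is a solution.

Let $\tau=t_1-t$. Let $C_0$ denote a constant depending only on the data, let $C_R\ge1$ be a Lipschitz constant of $\cA$ on $\cP_2\times\bB_R$, and let $C'$ depend also on $R,R',\Lambda$. From \eqref{Vest}, \eqref{pert} and \eqref{Sest}, the components of $\cT$ satisfy
\[
\|\cT_1\|_\infty\le C_0R_0+C'\sqrt\tau,\qquad\|\cT_2\|_\infty\le C_R\big(R+C_0+C_0\sqrt\tau\,\|h\|_\infty\big).
\]
For two arguments with the same $m$, the same estimates give
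\begin{align*}
\|\cT_1-\cT_1'\|_\infty&\le C'\sqrt\tau\,\big(\|p-p'\|_\infty+\|h-h'\|_\infty\big),\\
\|\cT_2-\cT_2'\|_\infty&\le C_R\|p-p'\|_\infty+C'\sqrt\tau\,\|h-h'\|_\infty .
\end{align*}
Choose $R=C_0R_0+1$, then $R'=C_R(R+C_0+1)$, and then $\eps_0$ small. The map $\cT$ preserves its domain, and it is a $\frac12$-contraction for the norm $\|p\|_\infty+\|h\|_\infty/(4C_R)$.

The bound on $\cT_2$, applied for each $\omega$, shows that every solution from $m$ with $\|p\|_\infty\le R$ satisfies $\|a-\bar a\|_\infty\le R'$. So the solution just found does not depend on $\bar m$. Taking $\bar m=m$ in the Picard iteration shows that it is Borel in $m$.

Finally, $\cT$ is regular in $(p,h,m)$, being composed of regular maps. By implicit differentiation the fixed point, and with it $u_t$, is regular on the unit ball around $\bar m$. The bounds do not depend on $\bar m$ or $t$.
\end{proof}

\subsection{A priori estimates}

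\begin{proposition}\label{prop.grad}
There is $R_0$ such that $\|p\|_\infty\le R_0$ for every global solution.
\end{proposition}

\begin{proof}
Let $\mu_r=(\Id,a_r)_\#m_r$ and $g=G^B(m_T)$. Let $L_r$ be the Lagrangian in the moving frame, and $H_r(x,q)$ the corresponding Hamiltonian evaluated at $\mu_r$. Since $\cC_r+a_r\cdot p_r=-H_r(\cdot,p_r)$, formula \eqref{verif} with $X_t=x$ reads
\begin{equation}\label{opt}
u_t(x)=\E\Big[g(X_T)-\int_t^T\big(H_r(X_r,p_r(X_r))+c_r\cdot p_r(X_r)\big)dr\Big].
\end{equation}
Fix $x\ne y$. Let $Y$ be the diffusion with drift $a$ started from $y$, and let $c_r=a_r(Y_r)$.

\smallskip\noindent\textbf{Case 1: \eqref{osc} holds.}
Let $e=(x-y)/|x-y|$. Let $Z_r$ be the process $|x-y|-2\sqrt2\,e\cdot(W_r-W_t)$, stopped when it reaches $0$. Then $X=Y+Ze$ starts from $x$ and has drift $c$. It is driven by the Brownian motion obtained by reflecting $W$ until that stopping time. Moreover
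\[
\E Z_r=|x-y|,\qquad\mathbf P(Z_r>0)\le C|x-y|(r-t)^{-1/2}.
\]
The convex function $q\mapsto H_r(Y_r,q)+c_r\cdot q$ is minimal at $q=p_r(Y_r)$. Subtracting \eqref{opt} for $Y$ from \eqref{opt} for $X$, we obtain
\begin{align*}
u_t(x)-u_t(y)&\le C\,\E Z_T+\E\int_t^T\big(H_r(Y_r,p_r(X_r))-H_r(X_r,p_r(X_r))\big)dr\\
&\le C|x-y|\Big(1+\int_t^T\frac{1+\sup_\omega\|p_r\|_\infty}{\sqrt{r-t}}\,dr\Big).
\end{align*}
In the last line we used that the integrand is at most $C(1+\|p_r\|_\infty)(\mathbf 1_{Z_r>0}+Z_r)$. By restarting, the resulting bound on $\|p_t\|_\infty$ holds at every $(s,\omega)$. Gronwall's lemma concludes.

\smallskip\noindent\textbf{Case 2: $G$ is bounded and \eqref{power} holds.}
By \eqref{opt} and the definition of $H$, the cost of any bounded $A$-valued control is at least $u_t$, with equality for the feedback $a$. Let $\tilde m_r=(Q^0_{t,r})^*m$ and $\tilde\mu_r=\tilde m_r\otimes\delta_0$. For two flows put
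\[
J(\mu,\mu')=\E\Big[\ip{m_T}{G^B(m'_T)}+\int_t^T\ip{\mu_r}{L_r(\cdot,\cdot,\mu'_r)}\,dr\Big].
\]
Optimality gives $J(\mu,\mu)\le J(\tilde\mu,\mu)$. Monotonicity then gives $J(\mu,\tilde\mu)\le J(\tilde\mu,\tilde\mu)\le C$. By \eqref{power}, $\E\int_t^T\Gamma(\mu_r)\,dr\le C$. Comparison with the zero control yields $u_t(y)\le C$, and hence $\E\int_t^T\Theta(c_r)\,dr\le C$. Using the control $c$ from $x$, that is $X=Y+x-y$, we get $u_t(x)-u_t(y)\le C|x-y|$ from \eqref{power}. Restarting gives the bound at all $(s,\omega)$.
\end{proof}

\begin{proposition}\label{prop.lip}
There is $\Lambda$ such that any two global solutions on $[t,T]$, from $m$ and from $m'$, satisfy
\[
\|u_t-u'_t\|_\infty+\|p_t-p'_t\|_\infty\le\Lambda\|m-m'\|_0 .
\]
\end{proposition}

\begin{proof}
Put $n_r=\|m_r-m'_r\|_0$, $\pi_r=\|p_r-p'_r\|_\infty$ and $h_r=\ip{m_r}{|a_r-a'_r|^2}^{1/2}$. By Propositions \ref{prop.static}(ii) and \ref{prop.grad}, and by \eqref{pert} and \eqref{Vest},
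\begin{equation}\label{l1}
\|a_r-a'_r\|_\infty+\|\cC_r-\cC'_r\|_\infty\le C(n_r+\pi_r),\qquad n_r\le Cn_t+C\int_t^r\frac{h_q}{\sqrt{r-q}}\,dq .
\end{equation}
Since $\pi_r\le2R_0$, Gronwall's lemma shows that $n$ and $a-a'$ are bounded. In particular $N:=\sup_r\E n_r$ is finite. With $g=G^B(m_T)$ and $g'=G^B(m'_T)$, \eqref{change} gives
\begin{equation}\label{l2}
u-u'=\cS^a\big(g-g',\,\cC-\cC'+(a-a')\cdot p'\big),\qquad
u'-u=\cS^{a'}\big(g'-g,\,\cC'-\cC+(a'-a)\cdot p\big).
\end{equation}
Hence $\E\pi_r\le CN+C\int_r^T(q-r)^{-1/2}\,\E\pi_q\,dq$, by \eqref{Sest} and \eqref{l1}. Using Gronwall's lemma, and then \eqref{l1} and \eqref{l2} again, we get
\begin{equation}\label{l3}
\sup_r\big(\E\pi_r+\E h_r\big)+\|u_t-u'_t\|_\infty\le CN .
\end{equation}
Now integrate the two identities in \eqref{l2} at time $t$ against $m$ and $m'$ respectively, and add them. Proposition \ref{prop.static}(iii) and the monotonicity of $G$ give
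\[
C^{-1}\,\E\int_t^Th_r^2\,dr\le\ip{m-m'}{u_t-u'_t}\le\pi_tn_t\le CNn_t .
\]
Together with \eqref{l3}, this yields $\int_t^T(\E h_r)^3\,dr\le CN^2n_t$. The kernel in \eqref{l1} belongs to $L^{3/2}$, so H\"older's inequality gives
\[
N\le Cn_t+C(N^2n_t)^{1/3}.
\]
Thus $N\le Cn_t$, and \eqref{l3} completes the proof.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm.global}}

Take $R_0$ and $\Lambda$ from the last two propositions, enlarged so that $G$ is $(R_0,\Lambda)$-admissible. Take $\eps_0$ from Proposition \ref{prop.local}. By Proposition \ref{prop.lip}, $U(t,\cdot,m)$ is well defined whenever a global solution exists.

Suppose that $U(t_1,\cdot,\cdot)$ is $(R_0,\Lambda)$-admissible and, if $t_1<T$, that global solutions from time $t_1$ exist and are Borel in the initial law. This holds for $t_1=T$. For $t_1-t\le\eps_0$, take the local solution with terminal cost $U(t_1,\cdot,\cdot)$. Continue it after $t_1$ by the global solution from $\hat m_{t_1}(\omega)$, evaluated at $x+B_{t_1}$ and at the increments of $\omega$ after $t_1$. The resulting drift is tame by \eqref{tame}. By the tower property we obtain a global solution on $[t,T]$, which is Borel in $m$.

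By Proposition \ref{prop.local}, $U(t,\cdot,\cdot)$ is regular. By Propositions \ref{prop.grad} and \ref{prop.lip}, it is admissible with the same constants $(R_0,\Lambda)$. Finitely many steps therefore reach time $0$. The growth bound follows from \eqref{tame} and Proposition \ref{prop.static}(i), and \eqref{flow} follows by restarting. \qed

\smallskip
The proof also shows the following. Whenever $t_1-t\le\eps_0$, the local solution with terminal cost $U(t_1,\cdot,\cdot)$ is the initial piece of a global solution.

\section{Estimates on the derivatives of $U$}\label{sec.5}

We write $\dd U$ and $\dd^2U$ for the Fr\'echet derivatives of $m\mapsto U(t,\cdot,m)$. We say that $G$ is \emph{smooth} if it satisfies the hypothesis of Theorem \ref{thm.main}(2).

\begin{theorem}\label{thm.est}
For each $\eps>0$ there is $C$ such that, for $t\le T-2\eps$ and $m\in\cP_2$,
\begin{gather}
|U(t,\cdot,m)|_{2+\beta}\le C,\label{e0}\\
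\|\dd U(\rho)\|_\infty\le C\|\rho\|_{-(2+\beta)},\qquad|\dd U(\rho)|_{1+\beta}\le C\|\rho\|_{-(1+\beta)},\label{e1}\\
\|\dd^2U(\rho,\tilde\rho)\|_\infty\le C\|\rho\|_{-(1+\beta)}\|\tilde\rho\|_{-(1+\beta)}.\label{e2}
\end{gather}
If $G$ is smooth, these bounds hold uniformly for $t\in[0,T]$.
\end{theorem}

\subsection{Preliminaries}

We may assume $\eps\le\eps_0$. It suffices to study the local solution on $[t,t_1]$, with terminal cost $g=U(t_1,\cdot,\cdot)$, in two situations:
\begin{itemize}
\item[(R)] $t_1=t+\eps\le T-\eps$. Constants may depend on $\eps$.
\item[(S)] $G$ is smooth, $t_1=T$ and $t\ge T-\eps_0$.
\end{itemize}
We drop the superscript $a$ from $Q$, $V$ and $\cS$.

By \eqref{system} and \eqref{smooth}, $|U(s,\cdot,m)|_{1+\alpha}\le C(T-s)^{-\alpha/2}$, and this quantity is bounded if $G$ is smooth. So \eqref{flow} gives $[p_s]_\alpha\le C$ on $[t,t_1)$ in both situations. By Proposition \ref{prop.static}(ii), $[a_s]_\alpha+[\cC_s]_\alpha\le C$, and the refined bounds hold along the solution. In particular \eqref{smooth} holds for $\gamma=2+\beta$, and
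\[
|u_t|_{2+\beta}\le C+C\int_t^{t_1}(r-t)^{-\frac{2+\beta-\alpha}2}dr\le C .
\]
This is \eqref{e0}.

Put
\[
\theta_*=\frac{1+\beta-\alpha}2+\frac{1+\beta}2=1-\frac\alpha4<1 .
\]
We next collect the estimates for terminal terms. For $\gamma\in\{1+\beta,2+\beta\}$, let $\|\cdot\|_*$ mean $\|\cdot\|_0$ in (R) and $\|\cdot\|_{-\gamma}$ in (S). Then
\begin{equation}\label{term}
\begin{gathered}
\|Q_{t,t_1}^*\rho\|_*\le C\|\rho\|_{-\gamma},\qquad
\|V(h,\nu)_{t_1}\|_*\le C\sup_q\,(q-t)^{\theta_*}|h_q\nu_q|,\\
\|\dd g^B(n)\|_{W^{1,\infty}}+|Q_{t,t_1}\dd g^B(n)|_{1+\beta}\le C\|n\|_*,\\
\|\dd^2g^B(n,\tilde n)\|_{W^{1,\infty}}\le C\|n\|_*\|\tilde n\|_*\quad\text{if }\gamma=1+\beta .
\end{gathered}
\end{equation}
In (R), these follow from the regularity of $g$, the second bound in \eqref{smooth} and the first bound in \eqref{Vest}. In (S), use the last bounds in \eqref{smooth} and \eqref{Vest}. Use also that $D_x^iD_y^j\,\delta G/\delta m$ is bounded for $i\le2$ and $1\le j\le3$, and that $D_x^iD_y^jD_{y'}^{j'}\,\delta^2G/\delta m^2$ is bounded for $i\le1$ and $1\le j,j'\le2$.

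\subsection{The linearized system}

By \eqref{pert} and \eqref{change}, the local solution from another initial law $m'$ satisfies
\begin{equation}\label{frozen}
\begin{gathered}
m'_s=Q_{t,s}^*m'+V(a'-a,m'_\cdot)_s,\qquad a'=\cA(m'_\cdot,p'),\\
u'=\cS\big(g^B(m'_{t_1}),\,\cC(m'_\cdot,p')+(a'-a)\cdot p'\big),\qquad p'=Du' .
\end{gathered}
\end{equation}
Proposition \ref{prop.local} allows us to differentiate these identities $k$ times at $m'=m$. Both the first and the second derivatives $(\pi,h,w)$ of $(p',a',u')$ are bounded fields. They solve a system of the form
\begin{equation}\label{lin}
\begin{gathered}
h=\dd\cA\big(V(h,m_\cdot),\pi\big)+f^1,\qquad\pi=Dw,\\
w=\cS\Big(\dd g^B\big(V(h,m_\cdot)_{t_1}\big)+f^0,\ \dd\cC\big(V(h,m_\cdot),\pi\big)+h\cdot p+f^2\Big),
\end{gathered}
\end{equation}
with sources $f^0,f^1,f^2$ identified below. Let $\wn f_\theta=\sup_{s,\omega}(s-t)^\theta\|f_s\|_\infty$. For flows in $\cM$, replace $\|\cdot\|_\infty$ by $\|\cdot\|_0$.

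\begin{lemma}\label{lem.lin}
If $\eps_0$ is small enough, depending only on the data and $T$, then for $0\le\theta\le\theta_*$ every bounded solution of \eqref{lin} satisfies
\[
\wn\pi_\theta+\wn h_\theta+\wn{V(h,m_\cdot)}_\theta\le C\big(\sup_\omega|f^0|_1+\wn{f^1}_\theta+\wn{f^2}_\theta\big).
\]
\end{lemma}

\begin{proof}
Let $\tau=t_1-t$. Splitting the integral at $s$ shows that
\[
\int_t^{t_1}|s-r|^{-1/2}(r-t)^{-\theta}\,dr\le C\sqrt\tau\,(s-t)^{-\theta},\qquad t<s\le t_1 .
\]
So $\wn{V(h,m_\cdot)}_\theta\le C\sqrt\tau\,\wn h_\theta$ by \eqref{Vest}, including at $s=t_1$. By \eqref{Sest} and \eqref{lin},
\begin{align*}
\wn\pi_\theta&\le C\sqrt\tau\,\big(\wn\pi_\theta+\wn h_\theta\big)+C\big(\sup_\omega|f^0|_1+\wn{f^2}_\theta\big),\\
\wn h_\theta&\le C\wn\pi_\theta+C\sqrt\tau\,\wn h_\theta+\wn{f^1}_\theta .
\end{align*}
These constants involve only $R_0$, $\Lambda$, $T$ and the data. Insert the first inequality into the second and absorb the terms containing $\sqrt\tau$.
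\end{proof}

We fix $\eps_0$ accordingly.

\subsection{Estimates on the first derivative}

Let $\gamma\in\{1+\beta,2+\beta\}$, $\|\rho\|_{-\gamma}\le1$ and $\rho_s=Q_{t,s}^*\rho$. By \eqref{smooth} and duality,
\begin{equation}\label{free}
\|\rho_s\|_\kappa\le C(s-t)^{-\frac{\gamma-\kappa}2},\qquad\kappa\in\{0,\alpha\}.
\end{equation}
Differentiate \eqref{frozen} in the direction $\rho$. The derivative of the flow is $n_s=\rho_s+V(h,m_\cdot)_s$, and \eqref{lin} holds with
\[
f^0=\dd g^B(\rho_{t_1}),\qquad f^1_s=\dd\cA_s(\rho_s,0),\qquad f^2_s=\dd\cC_s(\rho_s,0).
\]
Let $\theta=(\gamma-\alpha)/2$, which is at most $\theta_*$. By \eqref{refined}, \eqref{free} and \eqref{term}, the right side in Lemma \ref{lem.lin} is bounded. Hence
\begin{equation}\label{first}
\|\pi_s\|_\infty+\|h_s\|_\infty+\|n_s\|_\alpha\le C(s-t)^{-\theta},\qquad\|n_s\|_0\le C(s-t)^{-\gamma/2},\qquad\|n_{t_1}\|_*\le C .
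\end{equation}
Now
\[
\dd U(\rho)=w_t=\E\Big[Q_{t,t_1}\dd g^B(n_{t_1})+\int_t^{t_1}Q_{t,r}\big(\dd\cC_r(n_r,\pi_r)+h_r\cdot p_r\big)dr\Big],
\]
and the function to which $Q_{t,r}$ is applied is bounded by $C(r-t)^{-\theta}$. For $\gamma=2+\beta$ we obtain $\|w_t\|_\infty\le C$. For $\gamma=1+\beta$, \eqref{smooth} and \eqref{term} give
\[
|w_t|_{1+\beta}\le C+C\int_t^{t_1}(r-t)^{-\theta_*}dr\le C .
\]
This proves \eqref{e1}.

\subsection{Estimates on the second derivative}

Let $\gamma=1+\beta$ and $\|\rho\|_{-\gamma},\|\tilde\rho\|_{-\gamma}\le1$. Tildes mark first derivatives in the direction $\tilde\rho$. Put $\xi=(n,\pi)$, $\tilde\xi=(\tilde n,\tilde\pi)$ and $\chi=V(h,\tilde n)+V(\tilde h,n)$. The second derivatives of \eqref{frozen} solve \eqref{lin} with
\begin{gather*}
f^0=\dd g^B(\chi_{t_1})+\dd^2g^B(n_{t_1},\tilde n_{t_1}),\qquad f^1=\dd\cA(\chi,0)+\dd^2\cA(\xi,\tilde\xi),\\
f^2=\dd\cC(\chi,0)+\dd^2\cC(\xi,\tilde\xi)+h\cdot\tilde\pi+\tilde h\cdot\pi .
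\end{gather*}
By \eqref{first} and the definition of $\theta_*$,
\[
|h_s\tilde n_s|+\|h_s\cdot\tilde\pi_s\|_\infty+|\xi_s|_{(\alpha)}|\tilde\xi_s|_{(0)}\le C(s-t)^{-\theta_*},
\]
and the same holds with the two directions exchanged. This is where the form of \eqref{refined} matters, since our bound on $|\xi_s|_{(0)}|\tilde\xi_s|_{(0)}$ is not integrable.

From \eqref{Vest}, \eqref{refined} and \eqref{term} we deduce
\[
\sup_\omega\|f^0\|_{W^{1,\infty}}+\wn{f^1}_{\theta_*}+\wn{f^2}_{\theta_*}\le C .
\]
Apply Lemma \ref{lem.lin} with $\theta=\theta_*$, and then \eqref{term}. In the formula for $w$ in \eqref{lin}, the terminal term is bounded and the running term is bounded by $C(s-t)^{-\theta_*}$. Since $\theta_*<1$, \eqref{e2} follows. The proof of Theorem \ref{thm.est} is complete. \qed

\section{Existence and uniqueness for the master equation}\label{sec.6}

Given a tame drift $a$, let $X$ be the diffusion with drift $a$ started from $(t,x)$, and let $m_s=(Q^a_{t,s})^*m$. Put $\hat X_s=X_s+B_s$, $\hat m_s=\tau_{B_s}m_s$ and $\hat a_s=a_s(\cdot-B_s)$. For a global solution, \eqref{system} and \eqref{flow} give the dynamic programming identity
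\begin{equation}\label{dpp}
U(t,x,m)=\E\Big[U(s,\hat X_s,\hat m_s)+\int_t^s\cC_r(m_r,p_r)(X_r)\,dr\Big],\qquad t\le s\le T,
\end{equation}
and \eqref{tame} gives
\begin{equation}\label{mom}
\E|\hat X_s-x|^2+\E\,\bd_2(\hat m_s,m)^2\le C(1+|x|^2+M_2(m))(s-t).
\end{equation}

\begin{proposition}\label{prop.cont}
The function $U$ is continuous on $[0,T]\times\R^d\times\cP_2$. The derivatives $D_xU$, $D_mU$, $D_{xx}U$, $D_{xm}U$, $D_{ym}U$ and $D_{mm}U$ exist, and are jointly continuous and bounded for $t\le T-\eps$, for each $\eps>0$. If $G$ is smooth, one may take $\eps=0$.
\end{proposition}

\begin{proof}
By \eqref{e1}, $U$ is Lipschitz in $(x,m)$ for $\bd_1$, uniformly for $t\le T-\eps$. Together with \eqref{dpp} and \eqref{mom}, this gives continuity for $t<T$. Continuity at $T$ follows by taking $s=T$, since $G$ is continuous and has linear growth.

Define
\[
U_1(t,x,m,y)=\dd U(\delta_y-m)(x),\qquad U_2(t,x,m,y,y')=\dd^2U(\delta_y-m,\delta_{y'}-m)(x).
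\]
Recall that $U$ is regular uniformly in $t$, and note that $\|\delta_y-m\|_0\le1+|y|+M_1(m)$. Hence $U_1$ and $U_2$ are locally uniform limits of difference quotients of $U$ along the measures $m+\vartheta(\delta_y-m)+\vartheta'(\delta_{y'}-m)$. They are therefore jointly continuous.

The identity $\dd U(m'-m)=\int U_1\,dm'$ holds for finitely supported $m'$, by linearity. By \eqref{e1} both sides are $\bd_1$-continuous in $m'$, so it holds for all $m'$. Thus $U_1=\delta U/\delta m$. In the same way, \eqref{e2} shows that $U_2$ is a kernel for $\dd^2U$.

Let $\gamma\in\{1+\beta,2+\beta\}$. By Taylor's formula, $y\mapsto\delta_y-m$ is a $C^\gamma$ map into the completion for $\|\cdot\|_{-\gamma}$, and the $C^{\gamma-1}$ norm of its derivative is bounded. Compose it with the bounded linear and bilinear maps in \eqref{e1} and \eqref{e2}. We find that
\[
D_mU=D_yU_1,\qquad D_{ym}U=D_{yy}U_1,\qquad D_{xm}U=D_{xy}U_1,\qquad D_{mm}U=D_{yy'}U_2
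\]
exist and are bounded. Each is uniformly $\beta$-H\"older in the Euclidean variables in which it was differentiated. By \eqref{e0}, the same is true of $D_xU$ and $D_{xx}U$. All these derivatives are thus uniform limits of difference quotients of $U$, $U_1$ or $U_2$, and so they are jointly continuous.
\end{proof}

We need the chain rule along conditional laws, see \cite[Vol.~II, Section 4.3]{CD}. A short proof for our drifts is given in Appendix \ref{app}. Write
\[
\mathcal G_rZ=\Delta_{\rm id}Z+\sigma_0\Delta_{\rm com}Z+\hat a_r(x)\cdot D_xZ+\int\hat a_r(y)\cdot D_mZ\,m(dy).
\]

\begin{lemma}\label{lem.chain}
Let $a$ be a tame drift and $s<T$. Suppose that $Z$ has on $[t,s]$ the regularity and the bounds of Definition \ref{def.cl}, and that $|\partial_tZ|\le C(1+|x|^2+M_2(m))$. Then
\[
\E Z(s,\hat X_s,\hat m_s)=Z(t,x,m)+\E\int_t^s(\partial_tZ+\mathcal G_rZ)(r,\hat X_r,\hat m_r)\,dr .
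\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm.main}]
The assertion on $\Phi$ is part of Proposition \ref{prop.static}.

\smallskip\noindent\textbf{Existence.}
Let $\mathsf a(t,\cdot,m)=\cA(m,D_xU(t,\cdot,m))$ and $\mathsf c(t,\cdot,m)=\cC(m,D_xU(t,\cdot,m))$. By Propositions \ref{prop.static} and \ref{prop.cont}, these functions are jointly continuous for $t<T$ and have linear growth. By \eqref{flow}, we have $\hat a_r=\mathsf a(r,\cdot,\hat m_r)$, and the running cost in \eqref{dpp} is $\mathsf c(r,\hat X_r,\hat m_r)$.

Apply Lemma \ref{lem.chain} to the time-independent function $U(s,\cdot,\cdot)$ and use \eqref{dpp}. This gives
\[
U(s,x,m)-U(t,x,m)=-\E\int_t^s\Big(\mathcal G_rU(s,\hat X_r,\hat m_r)+\mathsf c(r,\hat X_r,\hat m_r)\Big)dr .
\]
Divide by $s-t$ and let $s\downarrow t$. By \eqref{mom} and dominated convergence, the right derivative in time exists and equals
\[
-\Delta_{\rm id}U-\sigma_0\Delta_{\rm com}U-\mathsf a\cdot D_xU-\mathsf c-\int\mathsf a(t,y,m)\cdot D_mU\,m(dy).
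\]
This expression is continuous, so $U$ is $C^1$ in time. Since $\mathsf a=-D_pH$ and $\mathsf a\cdot D_xU+\mathsf c=-H$, we obtain \eqref{ME}. The required bounds are contained in Theorem \ref{thm.global} and Proposition \ref{prop.cont}. Part (2) follows from that proposition with $\eps=0$, and from the equation.

\smallskip\noindent\textbf{Uniqueness.}
Let $Z$ be a classical solution and fix $(t,m)$. The field
\[
\mathsf p_s(m')=D_xZ(s,\cdot+B_s,\tau_{B_s}m')
\]
is bounded. It is Lipschitz in $m'$ for $s\le T-\eps$, because $D_{xm}Z$ is bounded there. Lemma \ref{lem.fwd}, applied for each $\eps$, gives a drift $a$ on $[t,T)$, which is tame by \eqref{tame}.

Put $u_s=Z(s,\cdot+B_s,\hat m_s)$ and $p=Du$, so that $a_s=\cA_s(m_s,p_s)$. The equation for $Z$ provides the bound on $\partial_tZ$ needed in Lemma \ref{lem.chain}. Applying that lemma from any $(s,\omega)$, we get
\[
u_s=\E_s\Big[Q^a_{s,s'}u_{s'}+\int_s^{s'}Q^a_{s,r}\cC_r(m_r,p_r)\,dr\Big],\qquad s<s'<T .
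\]
Let $s'\uparrow T$, using the continuity and the growth of $Z$. We find that $(p,a)$ is a global solution from $m$. By Theorem \ref{thm.global}, $Z(t,\cdot,m)=u_t=U(t,\cdot,m)$.
\end{proof}

\appendix

\section{Proofs of Lemmas \ref{lem.nem}, \ref{lem.Q} and \ref{lem.chain}}\label{app}

\begin{proof}[Proof of Lemma \ref{lem.nem}]
Let $\mu=(\Id,a)_\#m$. For directions $\xi=(n,\pi,h)$ and $\tilde\xi=(\tilde n,\tilde\pi,\tilde h)$, the first two variations of $\mu$ act on a function $\varphi(y,b)$ by
\begin{align*}
\dot\mu_\xi(\varphi)&=\ip n\varphi+\ip m{D_b\varphi\cdot h},\\
\ddot\mu(\varphi)&=\ip n{D_b\varphi\cdot\tilde h}+\ip{\tilde n}{D_b\varphi\cdot h}+\ip m{D_{bb}\varphi\,h\cdot\tilde h},
\end{align*}
where $\varphi$ and its derivatives are evaluated at $(y,a(y))$. We have
\begin{equation}\label{split}
\begin{aligned}
\varphi(y,a(y))-\varphi(y',a(y'))={}&\varphi(y,a(y))-\varphi(y',a(y))\\
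&+\int_0^1D_b\varphi\big(y',\vartheta a(y)+(1-\vartheta)a(y')\big)\,d\vartheta\cdot\big(a(y)-a(y')\big).
\end{aligned}
\end{equation}
Hence $[\varphi(\cdot,a)]_\kappa\le C(1+[a]_\kappa)\|\nabla\varphi\|_\infty$ for $\kappa\in\{0,\alpha\}$. If $[a]_\kappa\le R$, it follows that
\begin{equation}\label{var}
\begin{aligned}
|\dot\mu_\xi(\varphi)|&\le C_R|\xi|_{(\kappa)}\|\nabla\varphi\|_\infty,\\
|\ddot\mu(\varphi)|&\le C\big(\|h\|_\infty|\tilde\xi|_{(0)}+\|\tilde h\|_\infty|\xi|_{(0)}\big)\big(\|D_b\varphi\|_\infty+\|D_{bb}\varphi\|_\infty\big).
\end{aligned}
\end{equation}
In the same way, for two points of the domain,
\[
|\ip{\mu-\mu'}\varphi|\le C_R\big(\|m-m'\|_0+\|a-a'\|_\infty\big)\|\nabla\varphi\|_\infty .
\]
In particular $(m,a)\mapsto\mu$ is Lipschitz for $\bd_1$.

Write $\Psi_1=\delta\Psi/\delta\mu$ and $\Psi_2=\delta^2\Psi/\delta\mu^2$. By definition,
\[
\Psi(\mu')-\Psi(\mu)=\int_0^1\ip{\mu'-\mu}{\Psi_1(\mu+\vartheta(\mu'-\mu))}\,d\vartheta,
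\]
and similarly for $\Psi_1$. These identities, the last estimate and Assumption \ref{as.reg}(b) give the derivatives along segments:
\begin{align*}
\dd\cN_\Psi(\xi)&=D_p\Psi\,\pi+\dot\mu_\xi(\Psi_1),\\
\dd^2\cN_\Psi(\xi,\tilde\xi)&=D_{pp}\Psi(\pi,\tilde\pi)+\dot\mu_\xi(D_p\Psi_1)\tilde\pi+\dot\mu_{\tilde\xi}(D_p\Psi_1)\pi+(\dot\mu_\xi\otimes\dot\mu_{\tilde\xi})(\Psi_2)+\ddot\mu(\Psi_1).
\end{align*}
By \eqref{var} with $\kappa=0$, these are bounded multilinear maps. With $\kappa=\alpha$ we obtain \eqref{refined}.

It remains to check uniform continuity in the base point, in operator norm. Each kernel above is uniformly continuous in $(p,\mu)$ and in the control variables. By \eqref{split}, its composition with $a$ is uniformly continuous in $(m,p,a)$, for $[\cdot]_0$ or for the supremum norm as needed. The remaining dependence on $m$ is Lipschitz in total variation. So $\dd\cN_\Psi$ and $\dd^2\cN_\Psi$ are uniformly continuous, and hence they are Fr\'echet derivatives.
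\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.Q}]
Write $a=a^\sharp+a^\flat$ with $a^\sharp=e^{\Delta}a$. Then $a^\flat$ and each spatial derivative of $a^\sharp$ of order at least one are bounded in terms of $R$. Weak well-posedness follows from Girsanov's theorem. Let $Q^\sharp$ be the transition operators for $a^\sharp$, and put $\tau=r-s$.

\smallskip\noindent\textbf{Step 1: the smooth part.}
The noise is additive, so the spatial derivatives of the stochastic flow of $a^\sharp$ are bounded. Thus $[Q^\sharp\varphi]_0\le C[\varphi]_0$, and $|Q^\sharp\varphi|_\gamma\le C|\varphi|_\gamma$ for $1\le\gamma\le3$. For bounded Borel $\varphi$ and $j\le3$ we have formulas of Bismut--Elworthy--Li type \cite{EL}:
\begin{equation}\label{bel}
D^jQ^\sharp_{s,r}\varphi(x)=\E[\varphi(X_r)I_j],\qquad\E|I_j|\le C\tau^{-j/2},
\end{equation}
where $X$ is the $a^\sharp$-diffusion started from $(s,x)$. To see this, note that $X_q+\frac{r-q}\tau z$ runs from $x+z$ to $X_r$. Differentiate in $z$ the Girsanov density under which this process has drift $a^\sharp$.

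Now split $\varphi=e^{\tau\Delta}\varphi+(\varphi-e^{\tau\Delta}\varphi)$. The heat kernel estimates
\[
|e^{\tau\Delta}\varphi|_\gamma\le C\tau^{-\frac{\gamma-\kappa}2}[\varphi]_\kappa,\qquad\|\varphi-e^{\tau\Delta}\varphi\|_\infty\le C\tau^{\kappa/2}[\varphi]_\kappa,
\]
together with \eqref{bel} and interpolation, prove \eqref{smooth} for $Q^\sharp$ and all $\gamma\in[1,3]$.

For smooth $\varphi$ with bounded derivatives, \eqref{ito} for $a^\sharp$ is It\^o's formula. By \eqref{bel}, the identity is stable under bounded pointwise limits. So it holds for bounded Borel $\varphi$, and by the splitting it holds whenever $[\varphi]_0<\infty$.

\smallskip\noindent\textbf{Step 2: the bounded part.}
Solve by iteration the Volterra equation
\begin{equation}\label{duh}
\psi_s=Q^\sharp_{s,r}\varphi+\int_s^rQ^\sharp_{s,q}\big(a^\flat_q\cdot D\psi_q\big)\,dq .
\end{equation}
The solution satisfies $\|D\psi_q\|_\infty\le C(r-q)^{-(1-\kappa)/2}[\varphi]_\kappa$. Apply \eqref{ito} for $a^\sharp$ to $\varphi$ and to each $a^\flat_q\cdot D\psi_q$, and integrate in $q$. This gives \eqref{ito} for $a$, with $\psi$ in place of $Q^a\varphi$. The choice $c_q=a_q(X_q)$ then shows that $\psi_s=Q^a_{s,r}\varphi$.

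The integral in \eqref{duh} is bounded by $C[\varphi]_0$. For $\gamma<2$, its seminorm $|\cdot|_\gamma$ is at most
\[
C[\varphi]_\kappa\int_s^r(q-s)^{-\gamma/2}(r-q)^{-\frac{1-\kappa}2}\,dq\le C\tau^{\frac12-\frac{\gamma-\kappa}2}[\varphi]_\kappa .
\]
This proves \eqref{smooth} for $\gamma<2$; for the last bound there, take $\kappa=1$.

If $[a_q]_\alpha\le R$, then $[a^\flat_q\cdot D\psi_q]_\alpha\le C|\psi_q|_{1+\alpha}$. So the seminorm $|\cdot|_{2+\beta}$ of the integral is at most
\[
C\int_s^r(q-s)^{-\frac{2+\beta-\alpha}2}|\psi_q|_{1+\alpha}\,dq .
\]
Inserting either of the two bounds on $|\psi_q|_{1+\alpha}$ just proved gives \eqref{smooth} for $\gamma=2+\beta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.chain}]
Let $\tilde Z(r,x,z,m)=Z(r,x+z,\tau_zm)$. This function is $C^2$ in $x$. If $\sigma_0>0$, it is $C^2$ in $(x,z)$, with $\Delta_z\tilde Z=\Delta_{\rm com}Z$.

Consider an interval $[r,r']$ of a partition of $[t,s]$. First move $(r,X,B)$, with the measure frozen at $m_r$, and use the classical It\^o formula. Then move the measure. For each $\omega$, this second increment equals
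\[
\int_0^1\!\!\int_r^{r'}\Big\langle m_q,\,(\Delta_y+a_q\cdot D_y)\frac{\delta\tilde Z}{\delta m}\big(r',X_{r'},B_{r'},m_r+\vartheta(m_{r'}-m_r),\cdot\big)\Big\rangle\,dq\,d\vartheta .
\]
The derivatives of $\tilde Z$ are continuous, and $q\mapsto m_q$ is continuous for $\bd_2$. The stochastic integrals have square integrable integrands. All other terms are dominated by $C\sup_q(1+|X_q|^2+|B_q|^2+M_2(m_q))$, which is integrable because $a$ is tame. Sum over the partition, take expectations, and let the mesh tend to zero.
\end{proof}

\end{document}
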